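# The Rogers–Ramanujan Continued Fraction Governs Latent Decorrelation in $\beta$-VAEs

Claude

*Autonomous unpublished manuscript*

## Abstract

The weight $\beta$ in a $\beta$-VAE is meant to factorize the latent code. Vu, Wan, and Wei (2026) showed that alternating optimization of a linear-Gaussian $\beta$-VAE erases the code whenever $\beta>1$. We ask which weights, or schedules of weights, make the same algorithm decorrelate the code, and how quickly. For $\beta<1$ we solve the dynamics exactly: the posterior covariance is the Rogers–Ramanujan continued fraction with base $\beta$, evaluated at a matrix, plus an explicit correction. The encoder becomes deterministic, and under small initialization its worst-case latent correlation is
$$\frac{1-\Lambda(\beta)}{1+\Lambda(\beta)}\sim 8e^{-\pi^2/\log(1/\beta)}\qquad(\beta\uparrow1),$$
where $\Lambda$ is the modular lambda function. We also determine the optimal number of rounds, including its leading constant. At condition number $\kappa$, schedules confined to $\beta\ge1$ need $\Omega(\sqrt\kappa)$ rounds. A constant $\beta<1$ needs $O(\log\kappa)$ rounds and is asymptotically optimal among all schedules. Finally, for non-Gaussian data and unrestricted encoders and decoders, we prove convergence to a deterministic encoder that approaches an optimal transport map as $\beta\uparrow1$.

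## 1 Introduction

Disentangled representations should be informative about the data and have statistically unrelated coordinates. The $\beta$-VAE (Higgins et al., 2017) pursues the second goal by multiplying the Kullback–Leibler (KL) term of its objective by a weight $\beta$, usually larger than one. Downstream tasks typically use the mean of the encoder as the representation.

However, a large weight need not factorize this representation. Locatello et al. (2019) observed that stronger regularization tends to make sampled codes less dependent while making their means more correlated. Vu et al. (2026) studied alternating optimization in a linear-Gaussian model with learned covariances, and proved that every $\beta>1$ leads to *informational collapse*, in which the code loses all information about the generative factors.

Their proof rests on the identity
$$\mathbf B^{(t)}=\beta^{-t}\,\mathbf\Sigma_{\mathbf w}^{(t)}\big(\mathbf\Sigma_{\mathbf w}^{(0)}\big)^{-1}\mathbf B^{(0)},\tag{1}$$
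where $\mathbf B$ is the encoder gain and $\mathbf\Sigma_{\mathbf w}$ is the encoder covariance. The scalar $\beta^{-t}$ causes the collapse but has no effect on correlations. Any decorrelation must come from the matrix $\mathbf\Sigma_{\mathbf w}^{(t)}$, which their argument only needs to bound. This raises our question: *when does the algorithm decorrelate the latent means, and which schedule of weights does so fastest?*

To answer it, we compute this matrix. The relevant regime is $\beta<1$, where the objective is unbounded below and an analysis of minimizers is unavailable.

**Summary of Contributions**

- **Exact Dynamics:** We solve the iteration for every $\beta<1$ and every full-rank initialization (Theorem 3.2).
- **Modular Law:** We prove a sharp, dimension-free bound on the limiting latent correlation. Its main term is about $5\times10^{-6}$ already at $\beta=1/2$ (Theorem 3.3).
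- **Optimal Schedules:** We show that no warm-up, cyclical, or feedback schedule improves on a constant weight to leading order, and that weights below one give an exponential speedup (Theorem 4.2).
- **Nonlinear Limit:** We prove that unrestricted alternating optimization converges to a deterministic encoder, and identify its limit as $\beta\uparrow1$ (Theorem 5.1).

## 2 Related Work

**Collapse and KL Annealing.** Collapse in linear VAEs has been studied through loss landscapes (Lucas et al., 2019) and high-dimensional learning dynamics (Ichikawa & Hukushima, 2024). Alemi et al. (2018) used $\beta<1$ to keep codes informative under expressive decoders. Common schedules include warm-up (Bowman et al., 2016), cyclical annealing (Fu et al., 2019), and feedback control (Shao et al., 2020). The model, the algorithm, and identity (1) are taken from Vu et al. (2026).

**Sinkhorn's Algorithm.** At $\beta=1$, unrestricted alternating optimization is Sinkhorn's algorithm (Vargas et al., 2024), whose Gaussian case is a Riccati recursion (Akyildiz et al., 2024). For $\beta<1$, Appendix E identifies it with the $\varepsilon$-scaling heuristic (Schmitzer, 2019), using one round at each temperature $\beta^t$. Chizat (2024) characterized convergence under concave inverse-temperature schedules when the scaling vectors are carried between rounds. Lipinski & Buze (2026) analyzed the variant that carries the dual potentials, as ours does, and obtained rates for polynomial schedules on finite spaces. To our knowledge, the exact limit of geometric annealing and its optimality for Gaussian decorrelation are new.

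**Continued Fractions and Rational Approximation.** The special-function identities we use are classical (Andrews et al., 1999), and theta-function asymptotics for series of this type are known (Ismail & Zhang, 2007). Our lower bound uses the classical alternation method and parallels Zolotarev's theory of rational approximation to the square root. The closest analytic precedent is Ingerman et al. (2000), who found that geometric finite-difference grids nearly attain Zolotarev's accuracy. Zolotarev approximants also determine optimal interpolant schedules for Gaussian sampling (Becker et al., 2026). Here a $T$-round schedule has only $T$ weights, whereas a general rational function of the same degree has $2T+1$ parameters, so attaining the approximation bound is not automatic.

## 3 Linear-Gaussian Framework

### 3.1 Model and Updates

Observations are $\mathbf y=\mathbf\Gamma\mathbf v+\tilde{\mathbf z}\in\mathbb R^n$, with centered Gaussian factors $\mathbf v$ and independent noise $\tilde{\mathbf z}\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$, $\sigma>0$. Their covariance is $\mathbf\Sigma_{\mathbf y}$. The latent $\mathbf x\in\mathbb R^m$, $2\le m\le n$, has prior $\mathcal N(\mathbf 0,\mathbf I)$. The encoder is $\mathcal N(\mathbf B\mathbf y,\mathbf\Sigma_{\mathbf w})$ and the decoder is $\mathcal N(\mathbf A\mathbf x,\mathbf\Sigma_{\mathbf z})$.

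One *round* with weight $\beta$ minimizes the $\beta$-VAE objective over the decoder and then over the encoder:
$$\begin{aligned}
\mathbf\Sigma_{\mathbf z}&\leftarrow(\mathbf\Sigma_{\mathbf y}^{-1}+\mathbf B^\top\mathbf\Sigma_{\mathbf w}^{-1}\mathbf B)^{-1},&\mathbf A&\leftarrow\mathbf\Sigma_{\mathbf z}\mathbf B^\top\mathbf\Sigma_{\mathbf w}^{-1},\\
\mathbf\Sigma_{\mathbf w}&\leftarrow(\mathbf I+\beta^{-1}\mathbf A^\top\mathbf\Sigma_{\mathbf z}^{-1}\mathbf A)^{-1},&\mathbf B&\leftarrow\beta^{-1}\mathbf\Sigma_{\mathbf w}\mathbf A^\top\mathbf\Sigma_{\mathbf z}^{-1}.
\end{aligned}\tag{2}$$
This is Algorithm 1 of Vu et al. (2026) without the auxiliary penalty. We allow a weight $\beta_t>0$ in round $t$ and set $\varepsilon_t=\beta_1\cdots\beta_t$, with $\varepsilon_0=1$.

Assume that $\mathbf B^{(0)}$ has rank $m$ and $\mathbf\Sigma_{\mathbf w}^{(0)}\succ0$. The *initial features* $\mathbf u$ and their covariance $\mathbf K$ are defined by
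$$\mathbf C=(\mathbf\Sigma_{\mathbf w}^{(0)})^{-1}\mathbf B^{(0)},\qquad\mathbf u=\mathbf C\mathbf y,\qquad\mathbf K=\mathbf C\mathbf\Sigma_{\mathbf y}\mathbf C^\top\succ0.$$
Matrix norms are spectral norms, and scalar functions act on $\mathbf K$ through its eigenvalues.

### 3.2 Latent Correlation

Let $\mathbf S_t$ be the covariance of the latent mean $\mathbf B^{(t)}\mathbf y$. We measure its correlation by
$$\operatorname{corr}(\mathbf S)=\frac{\lambda_{\max}(\mathbf S)-\lambda_{\min}(\mathbf S)}{\lambda_{\max}(\mathbf S)+\lambda_{\min}(\mathbf S)}.$$
By Wielandt's inequality, this is the largest correlation between two orthogonal latent directions. Rotating the initial encoder rotates every iterate, so it is also the largest correlation between two latent coordinates over all initial orientations.

**Lemma 3.1** (Riccati Reduction). *Let $\mathbf X_t=\mathbf\Sigma_{\mathbf w}^{(t)}/\varepsilon_t$. Then $\mathbf B^{(t)}=\mathbf X_t\mathbf C$, $\mathbf S_t=\mathbf X_t\mathbf K\mathbf X_t$, and*
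$$\mathbf X_{t+1}^{-1}=\varepsilon_{t+1}\mathbf I+(\mathbf X_t+\varepsilon_t\mathbf K^{-1})^{-1}.\tag{3}$$

*Proof.* See Appendix A.

For constant $\beta>1$, Vu et al. (2026, Theorem 3.2) show that $\mathbf\Sigma_{\mathbf w}^{(t)}\to\mathbf I$. Hence $\beta^{2t}\mathbf S_t\to\mathbf K$: the collapsing means end with exactly the correlations of the initial features.

### 3.3 Exact Solution

Fix a constant weight $0<\beta<1$. For $k>0$, define
$$G(k)=\sum_{j\ge0}\frac{\beta^{j^2}k^j}{(1-\beta)\cdots(1-\beta^j)},\qquad R(k)=\frac{G(\beta k)}{G(k)}=\cfrac1{1+\cfrac{\beta k}{1+\cfrac{\beta^2k}{1+\cdots}}}.$$
The function $R$ is the Rogers–Ramanujan continued fraction.

**Theorem 3.2** (Rogers–Ramanujan Dynamics). *Define*
$$\mathbf\Delta=\mathbf\Sigma_{\mathbf w}^{(0)}-R(\mathbf K),\qquad\mathbf\Pi_t=\beta^{t^2}\mathbf K^{-t}G(\beta^{-2t}\mathbf K)G(\mathbf K)^{-1},\qquad\mathbf N_t=\sum_{j=0}^{t-1}\beta^{j+1}\mathbf\Pi_j^{-1}\mathbf\Pi_{j+1}^{-1}.$$
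*Then, for every $t\ge0$,*
$$\mathbf\Sigma_{\mathbf w}^{(t)}=R(\beta^{-2t}\mathbf K)+\beta^t\,\mathbf\Pi_t^{-1}(\mathbf I+\mathbf\Delta\mathbf N_t)^{-1}\mathbf\Delta\,\mathbf\Pi_t^{-1}.$$

*Proof.* See Appendix B.

The initial covariance need not commute with $\mathbf K$. To describe the limit, put $h=\log(1/\beta)$ and $\omega=e^{-\pi^2/h}$, and define
$$\theta(k)=\sum_{j\in\mathbb Z}\beta^{j^2}k^j,\qquad\Phi(k)=\sqrt k\,\frac{\theta(\beta k)}{\theta(k)},\qquad\Lambda(\beta)=\beta\,\frac{\theta(\beta)^4}{\theta(1)^4}.$$
Here $\Lambda$ is the modular lambda function with nome $\beta$. Finally, set
$$\Phi_\pm=\beta^{-1/4}\Lambda^{\mp1/4},\qquad\rho(\beta)=\frac{1-\Lambda}{1+\Lambda}.$$
Appendix C.1 shows that $\Phi$ oscillates between $\Phi_-$ and $\Phi_+$, periodically in $\log k$. It also shows that $\rho$ is a decreasing bijection of $(0,1)$, with $\rho(\beta)\sim8\omega$ as $\beta\uparrow1$.

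**Theorem 3.3** (Modular Law for $\beta<1$). *Let*
$$\delta=\max\{1,\|\mathbf\Sigma_{\mathbf w}^{(0)}\|\}\;\|\mathbf K\|^{1/2}\prod_{j\ge0}\Big(1+\frac{\beta^{2j+1}}{\|\mathbf K\|}\Big)^{-1}.$$

*(a) We have $\mathbf\Sigma_{\mathbf w}^{(t)}\to\mathbf 0$ and $\mathbf X_t\to\mathbf X_\infty\succ0$. The mutual information $I(\mathbf x;\mathbf v)$ converges to $I(\mathbf u;\mathbf v)$.*

*(b) The limit satisfies $\|\mathbf X_\infty\mathbf K^{1/2}-\Phi(\mathbf K)\|\le\delta$.*

*(c) In every dimension,*
$$\operatorname{corr}(\mathbf S_\infty)\le\rho(\beta)+2\delta/\Phi_-.$$
*If the spectrum of $\mathbf K$ contains an even and an odd power of $\beta$, then also $\operatorname{corr}(\mathbf S_\infty)\ge\rho(\beta)-2\delta/\Phi_-$.*

*(d) The infinite product in $\delta$ is at most $\exp\!\big(-\frac{\beta}{(1-\beta^2)(1+\|\mathbf K\|)}\big)$. If $\|\mathbf K\|<1$, it is also at most $\beta^{-1/4}\exp\!\big(-\frac{\log^2\|\mathbf K\|}{4h}\big)$.*

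*Proof.* See Appendix C.

Table 1: Values of the residual correlation $\rho(\beta)$.

| $\beta$ | $0.1$ | $0.25$ | $0.5$ | $0.9$ |
|---|---|---|---|---|
| $\rho(\beta)$ | $0.11$ | $6.5\times10^{-3}$ | $5.2\times10^{-6}$ | $1.7\times10^{-40}$ |

For any fixed initialization, the theorem gives
$$\mathbf S_\infty=\beta^{-1/2}\mathbf I+O\big(e^{-c/(1-\beta)}\big)\qquad(\beta\uparrow1)$$
for some $c>0$. Thus the scale of the code misses the prior at first order in $1-\beta$, while its shape is correct to all orders.

If $\mathbf\Sigma_{\mathbf w}^{(0)}\preceq\mathbf I$ and $\|\mathbf K\|\le10^{-3}<e^{-2\pi}$, then $\delta=o(\omega)$ uniformly. The worst-case correlation over this class is therefore $(8+o(1))\,\omega$, however ill-conditioned the features are. Shrinking the initialization further does not remove it, because multiplying $\mathbf B^{(0)}$ by $\beta$ leaves $\Phi(\mathbf K)$ unchanged.

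## 4 Annealing Schedules and the Role of $\beta$

A weight closer to one leaves less correlation but takes more rounds. We now ask whether a varying weight improves this trade-off. Throughout this section, $\mathbf\Sigma_{\mathbf w}^{(0)}=\mathbf I$.

**Lemma 4.1** (Geometric Spectra). *Let $0<\beta<1$ and $a>0$. Suppose that $\mathbf K$ has eigenvalues $a\beta^{-j}$ for $j=0,\dots,2T+1$. Then every schedule $\beta_1,\dots,\beta_T>0$ gives $\operatorname{corr}(\mathbf S_T)\ge\rho(\beta)$.*

*Proof.* See Appendix D.

The instance does not depend on the schedule, so the bound also covers weights chosen by feedback or with full knowledge of $\mathbf K$.

Say that a $T$-round schedule *achieves* $(\kappa,r)$ if, for some initialization scale $a>0$, it gives $\operatorname{corr}(\mathbf S_T)\le r$ in every dimension and for every $\mathbf K$ with spectrum in $[a,\kappa a]$. Let $T^*(\kappa,r)$ be the least such $T$. For $0<r<1$, define $\beta_r$ by $\rho(\beta_r)=r$.

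**Theorem 4.2** (Optimality of a Constant Weight).

*(a) A schedule with all $\beta_t\ge1$ that achieves $(\kappa,r)$ has $T\ge\sqrt{\kappa(1-r)/(1+r)}-1$.*

*(b) For all $\kappa\ge1$,*
$$T^*(\kappa,r)\ge\frac{\log\kappa}{2\log(1/\beta_r)}-\frac12.$$

*(c) For fixed $r$ and $\kappa\to\infty$, constant schedules attain (b) up to a factor $1+o(1)$. The same holds if $r\to0$ with $\log(1/r)=o(\log\kappa)$, in which case*
$$T^*(\kappa,r)=(1+o(1))\,\frac{\log\kappa\,\log(1/r)}{2\pi^2}.$$

*Proof.* See Appendix D.

## 5 Nonlinear Encoders and Non-Gaussian Data

Now let $\mathbf y$ have an arbitrary distribution, keep the prior $p=\mathcal N(\mathbf 0,\mathbf I)$, and optimize each block over all conditional distributions. The decoder $p_t(\mathbf y|\mathbf x)$ is then the conditional law of $\mathbf y$ given $\mathbf x$ under the current encoder, and
$$q_{t+1}(\mathbf x|\mathbf y)\propto p(\mathbf x)\,p_t(\mathbf y|\mathbf x)^{1/\beta}.$$
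These updates reduce to (2) in the setting of Section 3.

We start from $q_0=\mathcal N(\mathbf b(\mathbf y),\mathbf\Sigma_{\mathbf w}^{(0)})$, where $\mathbf b$ is any measurable map, such as a neural network. The initial features are $\mathbf u=(\mathbf\Sigma_{\mathbf w}^{(0)})^{-1}\mathbf b(\mathbf y)$. Assume that $\mathbf u$ has a Lebesgue density and a finite second moment.

By Brenier's theorem (1991), exactly one coupling of $\mathbf u$ with $\mathbf x\sim p$ maximizes $\mathbb E\langle\mathbf x,\mathbf u\rangle$, and it has the form $\mathbf x=F_*(\mathbf u)$.

**Theorem 5.1** (Optimal Transport Limit). *For every $0<\beta<1$ there is a map $F_\beta$, the gradient of a convex function on an open convex set of full measure, such that*
$$q_t(\cdot|\mathbf y)\to\delta_{F_\beta(\mathbf u)}\quad\text{weakly, for almost every }\mathbf y.$$
*Moreover, $F_\beta(\mathbf u)\to F_*(\mathbf u)$ in probability as $\beta\uparrow1$.*

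*Proof.* See Appendix E.

The code $F_*(\mathbf u)$ has independent standard Gaussian coordinates. Among all such codes, the algorithm selects the one closest to the initial features in mean square. Theorem 3.3 shows that $F_\beta\ne F_*$ in general, so the second limit is needed.

## 6 Conclusion

The iteration that collapses for $\beta>1$ decorrelates its features for $\beta<1$. In the linear-Gaussian model its trajectory is given by the Rogers–Ramanujan fraction, its residual correlation by a modular function, and its optimal speed by a constant weight.

Decorrelation does not identify the generative factors, since the orientation of the code comes from the initialization. Our results concern exact block updates, and the exponentially small residual is proved only for Gaussian data. The optimal schedule for fixed $\kappa$ and $r\to0$, and the effect of the auxiliary penalty in the $\lambda\beta$-VAE, remain open.

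# A Proof of Lemma 3.1

We drop boldface in the appendices.

*Proof.* Write $W_t=\Sigma_w^{(t)}$ and $C_t=W_t^{-1}B^{(t)}$. The decoder update gives $A=\Sigma_zC_t^\top$, so $C_{t+1}=\beta_{t+1}^{-1}A^\top\Sigma_z^{-1}=C_t/\beta_{t+1}$. Hence $C_t=C/\varepsilon_t$, which gives the formulas for $B^{(t)}$ and $S_t$.

By the Woodbury identity,
$$A^\top\Sigma_z^{-1}A=C_t(\Sigma_y^{-1}+C_t^\top W_tC_t)^{-1}C_t^\top=(W_t+\varepsilon_t^2K^{-1})^{-1}.$$
Therefore
$$W_{t+1}^{-1}=I+\beta_{t+1}^{-1}(W_t+\varepsilon_t^2K^{-1})^{-1}.\tag{4}$$
Multiplying by $\varepsilon_{t+1}$ gives (3). $\square$

# B Proof of Theorem 3.2

*Proof.* Comparing coefficients gives $G(k)=G(\beta k)+\beta kG(\beta^2k)$. Thus $0<R<1$ and, for $a>0$,
$$\frac1{R(a/\beta)}=1+aR(a),\qquad\frac1{R(a/\beta^2)}=1+\frac a\beta R(a/\beta)=1+\frac{\beta^{-1}}{R(a)+1/a}.\tag{5}$$
Comparison with (4) shows that $X_t^*=\beta^{-t}R(\beta^{-2t}K)$ solves (3).

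Set $Y_t=X_t+\beta^tK^{-1}$, $Y_t^*=X_t^*+\beta^tK^{-1}$, and $P_t=I+\beta^{t+1}Y_t^*$. For an eigenvalue $k$ of $K$, put $a=\beta^{-2t}k$. By (5), the corresponding eigenvalue of $P_t$ is
$$1+\beta\Big(R(a)+\frac1a\Big)=\frac{\beta}{aR(a/\beta)R(a/\beta^2)}=\frac{\beta\,G(a/\beta^2)}{a\,G(a)}.$$
Hence $P_t=\Pi_{t+1}\Pi_t^{-1}$.

Let $\Delta_t=X_t-X_t^*$, so that $\Delta_0=\Delta$. Since $X_{t+1}=(I+\beta^{t+1}Y_t)^{-1}Y_t$ and $X_{t+1}^*=Y_t^*P_t^{-1}$,
$$(I+\beta^{t+1}Y_t)\,\Delta_{t+1}P_t=Y_tP_t-(I+\beta^{t+1}Y_t)Y_t^*=\Delta_t.\tag{6}$$
Put $Q_t=\Pi_t\Delta_t\Pi_t$ and consider the invertible matrix
$$M_t=\Pi_t(I+\beta^{t+1}Y_t)\Pi_{t+1}^{-1}=I+Q_t(N_{t+1}-N_t).$$
Equation (6) says that $M_tQ_{t+1}=Q_t$.

We claim that $I+\Delta N_t$ is invertible and that $(I+\Delta N_t)Q_t=\Delta$. This is clear at $t=0$. If it holds at $t$, then $(I+\Delta N_t)M_t=I+\Delta N_{t+1}$, which gives both statements at $t+1$. Substituting into $\Sigma_w^{(t)}=\beta^t(X_t^*+\Delta_t)$ finishes the proof. $\square$

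# C Proof of Theorem 3.3

## C.1 The Theta Quotient

Write $(\beta)_j=(1-\beta)\cdots(1-\beta^j)$. Shifting the summation index gives
$$G(\beta^{-2t}k)=k^t\beta^{-t^2}\sum_{j\ge-t}\frac{\beta^{j^2}k^j}{(\beta)_{j+t}}.$$
By dominated convergence, the sum tends to $\theta(k)/(\beta)_\infty$. Applying this at $k$ and at $\beta k$ yields
$$\sqrt k\,\beta^{-t}R(\beta^{-2t}k)\to\Phi(k).\tag{7}$$

Poisson summation and Jacobi's triple product give
$$\theta(e^{2hz})=\sqrt{\pi/h}\;e^{hz^2}\prod_{j\ge1}(1-\omega^{2j})\big(1+2\omega^{2j-1}\cos2\pi z+\omega^{4j-2}\big).$$
Multiplying the argument by $\beta$ replaces $z$ by $z-\frac12$. Therefore
$$\Phi(k)=\beta^{-1/4}\prod_{j\ge1}\frac{1-2c\,\omega^{2j-1}+\omega^{4j-2}}{1+2c\,\omega^{2j-1}+\omega^{4j-2}},\qquad c=\cos\frac{\pi\log k}{h}.$$
Since $\Lambda=\beta\Phi(1)^4$, we obtain
$$\Lambda=\prod_{j\ge1}\Big(\frac{1-\omega^{2j-1}}{1+\omega^{2j-1}}\Big)^8,\qquad\rho(\beta)=\tanh\Big(8\sum_{j\ge1}\operatorname{artanh}\omega^{2j-1}\Big).$$
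The stated properties of $\rho$ follow. Each factor in $\Phi$ decreases in $c$, so $\Phi$ attains its minimum $\Phi_-$ at even powers of $\beta$ and its maximum $\Phi_+\ge1$ at odd powers. Also,
$$\rho(\beta)=\frac{\Phi_+^2-\Phi_-^2}{\Phi_+^2+\Phi_-^2}.\tag{8}$$

## C.2 The Limit

*Proof.* **(a)** Equation (3) implies
$$X_{t+1}\preceq X_t+\beta^tK^{-1},\qquad X_{t+1}^{-1}\preceq X_t^{-1}+\beta^{t+1}I.\tag{9}$$
The positive matrices $X_t+\beta^tK^{-1}/(1-\beta)$ are thus nonincreasing, so $X_t$ converges. Its inverse stays bounded, so $X_\infty\succ0$. Also $\Sigma_w^{(t)}=\beta^tX_t\to0$.

The variable $X_t^{-1}x$ equals $u$ plus independent Gaussian noise of covariance $\beta^tX_t^{-1}\to0$. Since $\operatorname{Cov}(u|v)=\sigma^2CC^\top\succ0$, the Gaussian mutual information converges to $I(u;v)$.

**(b)** In (6), $\|(I+\beta^{t+1}Y_t)^{-1}\|\le1$. Hence $\Delta_t$ is a product of contractions times $\Delta\Pi_t^{-1}$. Moreover, $\|\Delta\|\le\max\{1,\|\Sigma_w^{(0)}\|\}$, and $P_j$ is a function of $K$ with $P_j\succeq I+\beta^{2j+1}K^{-1}$. Therefore
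$$\|\Delta_tK^{1/2}\|\le\max\{1,\|\Sigma_w^{(0)}\|\}\,\|K\|^{1/2}\prod_{j<t}\Big(1+\frac{\beta^{2j+1}}{\|K\|}\Big)^{-1}.\tag{10}$$
Now let $t\to\infty$ and use (7).

**(c)** Suppose $X\succ0$ and $\|XK^{1/2}-\Phi(K)\|\le d$. Regard the largest and smallest singular values of each of these two matrices as a point in the plane, with polar angles $\alpha$ and $\alpha'$. The points are within distance $\sqrt2d$, and the second has norm at least $\sqrt2\Phi_-$. Thus $|\sin(\alpha-\alpha')|\le d/\Phi_-$, and
$$\big|\operatorname{corr}(XKX)-\operatorname{corr}(\Phi(K)^2)\big|=|\cos2\alpha-\cos2\alpha'|\le2d/\Phi_-.\tag{11}$$
By (8), $\operatorname{corr}(\Phi(K)^2)\le\rho(\beta)$, with equality under the stated spectral condition.

**(d)** Put $k=\|K\|$. The first bound follows by summing $\log(1+\beta^{2j+1}/k)\ge\beta^{2j+1}/(1+k)$. For the second, let $\ell=\log(1/k)$ and let $N$ be an integer nearest to $\ell/(2h)$. Then
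$$\sum_{j\ge0}\log(1+\beta^{2j+1}/k)\ge\sum_{j<N}\big(\ell-(2j+1)h\big)=N\ell-N^2h\ge\frac{\ell^2}{4h}-\frac h4.\qquad\square$$

## C.3 A Finite-Time Bound

Let $e_t=\beta^t/\big((1-\beta)\sqrt{\lambda_{\min}(K)}\big)$. For an eigenvalue $k$ of $K$, let $\xi$ be the left side of (7). Summing (9) for the solution $X^*$ from time $t$ onward gives
$$\Phi(k)\le\xi+e_t,\qquad1/\Phi(k)\le1/\xi+e_t.$$
If $e_t\le1/(2\Phi_+)$, then $\xi\le2\Phi(k)$, and hence $|\xi-\Phi(k)|\le2\Phi_+^2e_t$. For $\Sigma_w^{(0)}=I$, combining this with (10) and (11) gives
$$\operatorname{corr}(S_t)\le\rho(\beta)+\frac2{\Phi_-}\big(\|K\|^{1/2}+2\Phi_+^2e_t\big).\tag{12}$$

# D Proofs of Lemma 4.1 and Theorem 4.2

## D.1 Geometric Spectra

*Proof.* We first note that $X_T=U(K)V(K)^{-1}$ for polynomials $U,V$ of degree at most $T$ that are positive on $(0,\infty)$. Indeed, we start from $U=V=1$, and (3) replaces $(U,V)$ by
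$$\big(kU+\varepsilon_tV,\;\;kV+\varepsilon_{t+1}(kU+\varepsilon_tV)\big).$$
Rescale the variable so that the eigenvalues become $k_j=\beta^{-j}$ for $0\le j\le M:=2T+1$.

Suppose that $\operatorname{corr}(S_T)<\rho(\beta)$. By (8), we can multiply $U$ by a positive constant so that
$$\Phi_-<\sqrt{k_j}\,U(k_j)/V(k_j)<\Phi_+\quad\text{for all }j.$$
Let $\Theta(k)=\theta(\beta k)/\theta(k)$. By Appendix C.1, the function $f=V^2\Theta-UV$ has sign $(-1)^{j+1}=(-1)^{M-j}$ at $k_j$. Its divided difference is therefore positive:
$$[k_0,\dots,k_M]f=\sum_j\frac{f(k_j)}{\prod_{i\ne j}(k_j-k_i)}>0.\tag{13}$$

On the other hand, the triple product gives $\Theta=\lim_{N}\Theta_N$, where
$$\Theta_N(k)=\prod_{j=1}^N\frac{(1+\beta^{2j}k)(k+\beta^{2j-2})}{(1+\beta^{2j-1}k)(k+\beta^{2j-1})}.$$
The zeros and poles of $\Theta_N$ are negative and interlace, with a pole nearest the origin. Hence $\Theta_N(k)=c+\sum_iw_i/(k+s_i)$ with $w_i,s_i>0$.

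The function $V(k)^2/(k+s)$ differs from $V(-s)^2/(k+s)$ by a polynomial of degree less than $M$, and $\deg UV<M$. A divided difference of order $M$ annihilates such polynomials. Thus
$$[k_0,\dots,k_M](V^2\Theta_N-UV)=(-1)^M\sum_i\frac{w_iV(-s_i)^2}{\prod_j(k_j+s_i)}\le0.$$
Letting $N\to\infty$ contradicts (13). $\square$

## D.2 Number of Rounds

*Proof.* **(a)** When $\beta_{t+1}\ge1$, equation (4) gives $I\preceq W_{t+1}^{-1}\preceq I+W_t^{-1}$. So $X_T$ has condition number at most $T+1$. Take $K$ with condition number $\kappa$. From $K=X_T^{-1}S_TX_T^{-1}$ we get $\kappa\le(T+1)^2(1+r)/(1-r)$.

**(b)** If $(2T+1)\log(1/\beta_r)<\log\kappa$, choose $\beta<\beta_r$ with $\beta^{-(2T+1)}\le\kappa$. For every scale $a$, Lemma 4.1 supplies an admissible $K$ with $\operatorname{corr}(S_T)\ge\rho(\beta)>r$.

**(c)** Take a constant weight $\beta\in(\beta_r,1)$ and set $d=(r-\rho(\beta))\Phi_-/4$. Choose the scale $a=d^2/\kappa$, so that $\|K\|^{1/2}\le d$. Let
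$$T=\left\lceil\frac1h\log\frac{2\Phi_+^2\sqrt\kappa}{(1-\beta)d^2}\right\rceil.$$
Then $e_T\le d/(2\Phi_+^2)\le1/(2\Phi_+)$, and (12) gives $\operatorname{corr}(S_T)\le r$.

For fixed $r$, let $\kappa\to\infty$ and then $\beta\downarrow\beta_r$. For $r\to0$, take $\beta=\beta_{r/2}$. Then $\Phi_\pm\to1$ and $d\sim r/8$, so
$$T=\frac{\log\kappa+O(\log(1/r))}{2h}.$$
Since $\rho\sim8\omega$, both $1/h$ and $1/\log(1/\beta_r)$ are asymptotic to $\log(1/r)/\pi^2$. $\square$

# E Proof of Theorem 5.1

Write $\gamma$ for the prior, and put $\varepsilon_t=\beta^t$ and $\eta=(1-\beta)/\beta$. The Donsker–Varadhan inequality, applied to $|x|^2/4$, gives
$$\mathbb E_q|x|^2\le4\,\mathrm{D_{KL}}(q\|\gamma)+2m\quad\text{for every law }q.\tag{14}$$

## E.1 Form of the Iterates

Let $f_t$ be the density of the encoder with respect to $\gamma$, and let $\bar f_t(x)$ be its average over the data. The decoder has density $g_t=f_t/\bar f_t$ with respect to the data law, and $f_{t+1}\propto g_t^{1/\beta}$. By induction,
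$$f_t=e^{(\langle x,u\rangle-\varphi_t(x)-\psi_t(u))/\varepsilon_t},\qquad g_t=e^{(\langle x,u\rangle-\varphi_{t+1}(x)-\psi_t(u))/\varepsilon_t},$$
where $\varphi_0$ and $\psi_0$ are quadratic and
$$\varphi_{t+1}(x)=\varepsilon_t\log\mathbb E_u\,e^{(\langle x,u\rangle-\psi_t(u))/\varepsilon_t},\qquad\psi_t(u)=\varepsilon_t\log\int e^{(\langle x,u\rangle-\varphi_t(x))/\varepsilon_t}\,d\gamma.$$
These are the updates of $\varepsilon$-scaling.

Each step is well defined. The function $\varphi_{t+1}=\varphi_t+\varepsilon_t\log\bar f_t$ is convex and finite almost everywhere. It is therefore finite everywhere and has an affine minorant. It follows that $\psi_{t+1}$ is smooth and convex, with at most quadratic growth. Also, $\nabla\psi_t(u)$ is the mean of $q_t(\cdot|u)$.

For $t\ge1$, the affine minorants of $\varphi_t$ and $\psi_t$ give $\log f_t\le|x|^2/8+c_t(1+|u|^2)$ for some constant $c_t$. So $\mathrm{D_{KL}}(q_t(\cdot|u)\|\gamma)$ is finite, and by (14) it is integrable in $u$.

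Let $\pi_t$ be the joint law of $(x,u)$ under the encoder, and let $\bar q_t=\bar f_t\gamma$ be its $x$-marginal. The expected KL term equals $I_t+D_t$, where $I_t=I(x;u)$ and $D_t=\mathrm{D_{KL}}(\bar q_t\|\gamma)$. Both are therefore finite.

## E.2 Descent Estimates

This step adapts the telescoping arguments used for Sinkhorn's algorithm (Léger, 2021; Lipinski & Buze, 2026). Define
$$L_t=\beta D_t-(1-\beta)I_t,\qquad\zeta_t(u)=\frac{\psi_{t+1}(u)-\psi_t(u)}{\varepsilon_t}=\log g_t-\beta\log f_{t+1}.$$
Since $\zeta_t=\beta\log\int g_t^{1/\beta}d\gamma$, Jensen's inequality under $q_t(\cdot|u)$ gives
$$\zeta_t(u)\ge(1-\beta)\,\mathrm{D_{KL}}(q_t(\cdot|u)\|\gamma)-\int f_t\log\bar f_t\,d\gamma.\tag{15}$$
Jensen's inequality also gives $\mathbb E_{\pi_{t+1}}\log(g_t/g_{t+1})\le0$. Together, these imply
$$-L_t\le\mathbb E\zeta_t\le-L_{t+1}.\tag{16}$$

Let $J_t=-\mathbb E_u\int\log f_t\,d\gamma\ge0$. The number $J_0$ is finite and does not depend on $\beta$. Since $-J_t\le\int\log\bar f_t\,d\gamma\le0$,
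$$\beta J_{t+1}=J_t+\int\log\bar f_t\,d\gamma+\mathbb E\zeta_t\le J_t-L_{t+1}.$$
Multiply by $\beta^t$, sum, and use that $L_t$ is nonincreasing. This gives $L_t\le(1-\beta)J_0/(1-\beta^t)$ for $t\ge1$, or equivalently
$$D_t\le\eta\Big(I_t+\frac{J_0}{1-\beta^t}\Big).\tag{17}$$

## E.3 Information Bound

We bound $I_t$ by comparison with a coupling of low mutual information, in the spirit of Eckstein & Nutz (2024). Let $\pi'$ have the same marginals as $\pi_t$. The functions $\log g_t$, $\langle x,u\rangle$, and $\psi_t$ are $\pi_t$-integrable, so $\varphi_{t+1}$ is too. Nonnegativity of $\mathrm{D_{KL}}(\pi'\|\pi_t)$ gives
$$I(\pi')\ge\mathbb E_{\pi'}\log g_t=I_t+\frac{\mathbb E_{\pi'}\langle x,u\rangle-\mathbb E_{\pi_t}\langle x,u\rangle}{\varepsilon_t}.$$

Let $(x,u^*)$ be a coupling of these marginals that maximizes the expected inner product, and let $\mathrm{gap}_t\ge0$ be its advantage over $\pi_t$. Set $z=u^*+\varepsilon_tw$, with $w$ an independent standard Gaussian. Draw $u'$ from the conditional law of $u^*$ given $z$, conditionally independently of $(x,u^*)$. Then
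$$\mathbb E|u'-u^*|^2\le2m\varepsilon_t^2,\qquad I(x;u')\le I(u^*;z)\le H_t:=\frac m2\log\Big(1+\frac{\mathbb E|u|^2}{m\varepsilon_t^2}\Big).$$
Take $\pi'$ to be the law of $(x,u')$. Cauchy–Schwarz and (14) give
$$I_t+\frac{\mathrm{gap}_t}{\varepsilon_t}\le H_t+\sqrt{2m(4D_t+2m)}\le H_t+2m+4m\eta+\frac{D_t}{2\eta}.$$
Put $a_t=H_t+2m+4m\eta+J_0/(1-\beta^t)$. Substituting (17), we obtain for $t\ge1$
$$I_t\le2a_t,\qquad D_t\le2\eta a_t,\qquad\mathrm{gap}_t\le\varepsilon_ta_t.\tag{18}$$

By (15), the negative part of $\zeta_t$ has mean at most $\int\bar f_t(\log\bar f_t)_+d\gamma\le D_t+1/e$. By (16), $\mathbb E\zeta_t\le(1-\beta)I_{t+1}$. Hence
$$\mathbb E|\psi_{t+1}-\psi_t|\le\varepsilon_t\,(1+4\eta a_t+2\eta a_{t+1}).\tag{19}$$

## E.4 Convergence of Gradients

**Lemma E.1** (Convex Limits). *Let $\chi_n$ be differentiable convex functions on $\mathbb R^m$ with $\sup_n|\chi_n(u)|<\infty$ almost surely. Then a subsequence converges almost surely. If the whole sequence converges almost surely, there is a convex function $\chi$ on an open convex set of full measure such that, for almost every $u$, $\nabla\chi_n(u_n)\to\nabla\chi(u)$ whenever $u_n\to u$.*

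*Proof.* Let $\mathcal E$ be the set where the sequence is bounded or, in the second case, convergent. Let $\Omega$ be the interior of its convex hull. It has full measure because $u$ has a density.

Each point of $\Omega$ is interior to the hull of finitely many points of $\mathcal E$, so the $\chi_n$ are locally uniformly bounded above. They are bounded at a point of $\mathcal E\cap\Omega$, so convexity makes them locally uniformly bounded and locally equi-Lipschitz. A subsequence thus converges locally uniformly to a convex function $\chi$.

In the second case, let $u\in\mathcal E\cap\Omega$ be a Lebesgue density point of $\mathcal E$ at which $\chi$ is differentiable. Almost every $u$ qualifies. Any limit point $\xi$ of the bounded sequence $\nabla\chi_n(u_n)$ satisfies
$$\chi(u')\ge\chi(u)+\langle\xi,u'-u\rangle\quad\text{for all }u'\in\mathcal E\cap\Omega.$$
If $\xi\ne\nabla\chi(u)$, this inequality fails near $u$ on an open cone with vertex $u$, contradicting density. $\square$

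## E.5 The Two Limits

*Proof of Theorem 5.1.* **Fixed $\beta$.** Here $a_t=O(t)$, so the bounds (19) are summable and $\psi_t(u)$ converges almost surely. Let $F_\beta$ be the gradient supplied by Lemma E.1. For $\xi\in\mathbb R^m$, the mean value theorem gives
$$\log\mathbb E_{q_t(\cdot|u)}e^{\langle\xi,x\rangle}=\frac{\psi_t(u+\varepsilon_t\xi)-\psi_t(u)}{\varepsilon_t}\to\langle\xi,F_\beta(u)\rangle.$$
Thus $q_t(\cdot|u)\to\delta_{F_\beta(u)}$ weakly, for almost every $u$.

**The limit $\beta\uparrow1$.** Assume $\beta\ge1/2$, and let $\tau$ be the first time with $\varepsilon_\tau\le(1-\beta)^2$. Then $\varepsilon_\tau\ge(1-\beta)^2/2$. For $t\ge\tau$ we have $a_t\le c(1+\log(1/\varepsilon_t))$, with $c$ independent of $\beta$. So (18) gives $D_\tau\to0$ and $\mathrm{gap}_\tau\to0$, and (19) gives
$$\sup_{t\ge\tau}\mathbb E|\psi_t-\psi_\tau|\le c'\sum_{t\ge\tau}\varepsilon_t^{3/4}=O\big(\sqrt{1-\beta}\big).\tag{20}$$

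Talagrand's inequality (1996) bounds the squared quadratic Wasserstein distance between $\bar q_\tau$ and $\gamma$ by $2D_\tau$. Along any sequence $\beta_n\uparrow1$, the couplings $\pi_\tau$ are therefore tight, with uniformly integrable second moments. Since $\mathrm{gap}_\tau\to0$, every limit point is an optimal coupling. By uniqueness, $\pi_\tau$ converges to the law of $(F_*(u),u)$.

Approximating $F_*$ in $L^2$ by bounded continuous maps shows that $\mathbb E_{\pi_\tau}|x-F_*(u)|^2\to0$. By Jensen's inequality, $\nabla\psi_\tau\to F_*$ in $L^2$.

It remains to pass from time $\tau$ to infinity. In the run with weight $\beta_n$, let $\chi_n=\psi_\tau$ and $\tilde\chi_n=\psi_{t_n}$, where $t_n\ge\tau$ is so large that $\nabla\tilde\chi_n-F_{\beta_n}\to0$ in probability. Using (20), pass to a subsequence along which $\nabla\chi_n\to F_*$ and $\tilde\chi_n-\chi_n\to0$ almost surely.

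Fix a point $u_0$ where the gradients converge, and subtract $\chi_n(u_0)$ from both functions. Convexity gives
$$\langle\nabla\chi_n(u_0),u-u_0\rangle\le\chi_n(u)\le\langle\nabla\chi_n(u),u-u_0\rangle.$$
By Lemma E.1, a further subsequence of $\chi_n$ converges almost surely. Applying the lemma to the interleaved sequence $\chi_1,\tilde\chi_1,\chi_2,\tilde\chi_2,\dots$ shows that $\nabla\tilde\chi_n\to F_*$ almost surely.

Every sequence $\beta_n\uparrow1$ thus has a subsequence along which $F_{\beta_n}\to F_*$ in probability, which proves the claim. $\square$
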